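# The Approximation Threshold for Pricing with Negative Externalities in Moment-Bounded Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts a sequence of prices to impatient consumers in a social network, and each purchase lowers the values of the buyer's neighbors. Cao, Chen, Hu and Wang proved that maximizing revenue is NP-hard, gave a 2-approximation, and asked how well the problem can be approximated.

Let $\rho^*$ be the supremum of the factor by which the optimal revenue rises when the seller may turn away indifferent consumers. We prove that $\rho^*$ is the exact approximation threshold for networks with integer data and a bounded $(1+\alpha)$-th moment of initial values. These include power-law networks with exponent above 2. For every fixed moment bound, every ratio above $\rho^*$ is achievable in linear time. Every ratio below $\rho^*$ is NP-hard for some moment bound, even with unit weights and zero intrinsic values.

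The same constant governs the wider family of *balanced* networks, where little weight joins consumers of vastly different values. There, linear programming estimates the optimal revenue within $\rho^*+\epsilon$. If the data are polynomially bounded integers, this ratio is also achieved by a polynomial-size menu of price sequences that does not depend on the network. The proof of the menu's existence does not construct it efficiently. We show that $1+\ln2\le\rho^*<1.87$. Its exact value and the threshold for unrestricted networks remain open.

## 1 Introduction

A fashion good is worth less to a consumer whose friends already own it. Its seller must therefore consider the order in which people buy. She controls that order only indirectly, since everyone sees the same price. This paper asks how much of the optimal revenue she can obtain with efficient computation.

**Pricing with negative externalities.** We use the PNC model of Cao, Chen, Hu and Wang [3]. A consumer's value is her intrinsic value plus the weight of her links to neighbors who have not yet bought. She buys as soon as the price is at most this value. The authors of [3] proved NP-hardness and gave a greedy 2-approximation. They left the gap between these results as their open problem.

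Our answer comes from a question that does not mention computation. Suppose that whenever a consumer's value equals the price, the seller may decide whether she buys. By what factor can this raise the optimal revenue? Call the supremum $\rho^*$.

**Contributions.** We first show that every advantage from tie-breaking can be turned into computational hardness.

- For every $1\le\rho<\rho^*$, approximation within $\rho$ is NP-hard. This holds for unweighted networks with zero intrinsic values whose mean squared degree is bounded by a constant depending on $\rho$ (Theorem 3.1).

We then match this bound on two families of networks, defined in Section 2.

- On every moment-bounded class, a deterministic linear-time algorithm finds a $(\rho^*+\epsilon)$-approximate price sequence (Theorem 3.4).
- On every balanced class, the optimal revenue can be estimated within $\rho^*+\epsilon$ in polynomial time (Theorem 3.7). Balanced classes allow rational weights, dense networks and an unbounded range of values.
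- On every balanced class with polynomially bounded integer data, there exists a polynomial-size menu of sequences that contains a $(\rho^*+\epsilon)$-approximation for every network of a given size. Each ratio below $\rho^*$ requires superpolynomial menus on some such class, unconditionally (Theorem 4.1).

The constants in these algorithms depend on $\epsilon$ and on the class, and we give no explicit bounds on them. Two further results put the threshold in context.

- If influence may be one-way, or if there is a production cost, the threshold on general networks becomes $(1+o(1))\ln n$ and is attained by single pricing (Theorem 4.2).
- We have $1+\ln 2\le\rho^*<1.87$ (Theorem 5.1).

The main obstacle for the algorithms is instability. A tiny change in a network can change its optimal revenue by a constant factor, so the usual rounding arguments fail. We prove that on the networks above, this factor is essentially at most $\rho^*$. The proof simulates the change by tie-breaking in a larger network.

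**Related work.** Hartline, Mirrokni and Sundararajan [6] studied revenue maximization with positive externalities, and Akhlaghpour et al. [1] studied iterative pricing in that setting. Bhattacharya et al. [2] considered negative externalities with strategic consumers. For the PNC model, we know of no published improvement on the general bounds of [3].

Our results have the same form as Raghavendra's theorem for constraint satisfaction [9], where a worst-case gap is shown to be the approximation threshold without being evaluated. That theorem assumes the Unique Games Conjecture, whereas our reduction is directly from 3SAT. We distinguish estimating the optimum from finding a solution, as these tasks can differ in complexity [4].

We borrow from [3] the idea of encoding a truth assignment in prices at successive levels. We also use two-rail simulation of circuits [5], the shifting technique [7], and the sampling of mixed strategies [8].

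Section 2 gives the model. Section 3 proves the hardness and the matching algorithms. Section 4 treats menus and single pricing, Section 5 bounds $\rho^*$, and Section 6 concludes.

## 2 The model

A *network* $G=(V,E)$ has $n$ consumers, symmetric link weights $w_{uv}\ge0$ and intrinsic values $\nu_v\ge0$. If $Q$ is the set of consumers who have not bought, then $v\in Q$ has value $\nu_v+\sum_{u\in Q}w_{uv}$. In each round the seller posts a positive price. All consumers in $Q$ whose value is at least that price buy simultaneously. All data are rational.

It is convenient to group identical consumers.

**Definition 2.1.** A *market* $M$ consists of finitely many *types* $i$, with masses $m_i>0$ and *entries* $a_{ij}\ge0$ satisfying $m_ia_{ij}=m_ja_{ji}$. An unsold type $i$ has value $\sum_{j\in Q}a_{ij}$, so $a_{ii}$ is its intrinsic value. It pays $m_ip$ when it buys at price $p$. For $i\ne j$, the *weight* of the link $ij$ is $m_ia_{ij}$.

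A network is a market with unit masses. We write $D_i=\sum_ja_{ij}$ for the initial value of $i$, and $W=\sum_im_iD_i$. The market $M+d$ is obtained by raising each intrinsic value by $d_i$.

**Definition 2.2.** In a *selective run*, types with value above the price buy, types with value below it do not, and the seller decides for each remaining type. Let $\mathrm{OPT}$ and $\mathrm{OPT}^+$ be the largest revenues of ordinary and selective runs. Put
$$\rho^*=\sup\{\mathrm{OPT}^+(M)/\mathrm{OPT}(M): W(M)>0\}.$$

In either kind of run, we may delete rounds without buyers and raise each price to the least value among its buyers. We always take optimal runs in this form. Their prices are rational and nonincreasing, strictly decreasing for ordinary runs, and integral if the entries are.

If the entries are integers, we may append the price 1 to an optimal selective run and accept everyone. We call the result a *complete run*. It leaves only types of value zero.

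The greedy rule of [3] always posts the largest current value. It collects every intrinsic value and every link weight at least once. Hence
$$W/2\le \mathrm{OPT}\le \mathrm{OPT}^+\le W. \tag{2.1}$$

**Lemma 2.3.** Suppose the entries of $M$ are integers and its masses are even integers exceeding all entries. Then there is an unweighted network with zero intrinsic values and $m_i$ nodes of degree $D_i$ for each $i$, on which every price sequence earns the same as on $M$. Every selective run on $M$ can be copied on it.

*Proof.* Take a set $V_i$ of $m_i$ nodes for each type, and put an $a_{ii}$-regular graph on it. For each pair $i<j$, join node $k$ of $V_i$ to nodes $ka_{ij},\dots,(k+1)a_{ij}-1$ of $V_j$, modulo $m_j$. Every node of $V_j$ then has $a_{ji}$ neighbors in $V_i$. By induction on rounds, all nodes of $V_i$ behave as type $i$ does. ∎

Any market can be scaled to meet these conditions. So $\rho^*$ is also the supremum over unweighted networks with zero intrinsic values.

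**Definition 2.4.** A class of networks is *moment-bounded* if its data are integers and there are $\alpha,b>0$ such that $\sum_vD_v^{1+\alpha}\le bW$ throughout the class.

Let $\Lambda_\kappa$ be the total weight of links whose ends have initial values differing by a factor greater than $\kappa$. A class is *balanced* if for every $\eta>0$ there is $\kappa$ such that $\Lambda_\kappa\le\eta W$ throughout the class.

For example, consider unweighted networks with zero intrinsic values and no isolated nodes. They form a moment-bounded class if the fraction of nodes of degree at least $k$ is $O(k^{1-\gamma})$ for a fixed $\gamma>2$.

The following classes are balanced:

- Moment-bounded classes, since $\Lambda_\kappa\le b\kappa^{-\alpha}W$.
- Classes in which linked consumers have initial values within a fixed factor.
- Classes with $\frac1n\sum_v(D_v/\bar D)^{1+\alpha}\le b$, where $\bar D=W/n$. A link counted in $\Lambda_\kappa$ has an end above $\sqrt\kappa\bar D$ or below $\bar D/\sqrt\kappa$, so $\Lambda_\kappa\le(b\kappa^{-\alpha/2}+\kappa^{-1/2})W$.

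The class of stars is not balanced.

## 3 General iterative pricing

### 3.1 NP-hardness below $\rho^*$

We start from a market in which tie-breaking helps, and attach one type $Z$ whose presence breaks all ties correctly. The seller can keep $Z$ unsold only by posting prices that encode a satisfying assignment.

**Theorem 3.1.** For every $1\le\rho<\rho^*$ there is $b$ for which the following is NP-hard. Given a number $\theta$ and an unweighted network with zero intrinsic values, no isolated nodes and mean squared degree at most $b$, distinguish $\mathrm{OPT}>\rho\theta$ from $\mathrm{OPT}<\theta$.

*Proof.* The construction has a fixed part $Y$, which supplies the revenue, and a verifier.

**The fixed part.** Choose a market $X$ with integer entries, initial values in $[1,\Delta]$ for an integer $\Delta$, and $\mathrm{OPT}^+(X)>\rho\,\mathrm{OPT}(X)$. Choose $L$ so that
$$L\cdot\mathrm{OPT}^+(X)>\rho\theta,\qquad\text{where }\theta=(L+3)\,\mathrm{OPT}(X).$$
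Let $Y$ consist of $L$ disjoint copies of $X$. In copy $k=0,\dots,L-1$, multiply the entries by $(2\Delta)^k$ and divide the masses by it. The positive values of different copies lie in disjoint ranges.

Performing complete runs from the top copy downward gives a selective run on $Y$. It has prices $p_1,\dots,p_\tau\ge1$ and revenue at least $L\cdot\mathrm{OPT}^+(X)$. For a constant $0<\eta<1/\tau$ to be chosen, put $d_i=(\tau+1-t)\eta$ if $i$ buys in round $t$, and $d_i=0$ if $i$ never buys. On $Y+d$, the *ordinary* run with prices
$$p_t+(\tau+1-t)\eta \tag{3.1}$$
has the same buyers in every round. Let $K=1+\max_{i\in Y}D_i$ and $\mu=2\sum_{i\in Y}m_id_i$.

**The verifier.** Take a formula with $r$ variables and $s\ge1$ clauses, each having at most three literals on distinct variables. Put $\ell=r+s+1$, $h=\lceil5\log_2\ell\rceil$ and $u=1/16$.

The verifier is a sequence of pairs of types $k=(k^+,k^-)$. The variable pairs come first, then the clause pairs, then an output pair $R_h$, and finally relay pairs $R_{h-1},\dots,R_0$. Each member of $R_j$ has mass $2^{-j}\mu$. All other members have mass $2^{-h}\mu$. Add the following links.

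- For a literal $x$ in clause $c$, link $x^+c^-$ and $x^-c^+$. For a literal $\neg x$ in $c$, link $x^-c^-$. For each clause $c$, link $c^+R_h^-$ and $c^-R_h^+$. All these entries equal $u$.
- For $j<h$, link $R_{j+1}^+R_j^-$ and $R_{j+1}^-R_j^+$. The entry is $u$ on the side of $R_j$ and $2u$ on the other side.
- Link $Z=R_0^-$ to each $i\in Y$ with $a_{iZ}=d_i$. These links contribute $1/2$ to the value of $Z$.

Each pair has a level $b_k$ and a margin $g_k$. For the relay $R_j$ with $j<h$, these are $K+1+j$ and $3/4$. The other $\ell$ pairs, in reverse order, have levels $K+h+\ell,\ K+h+2\ell,\dots,K+h+\ell^2$ and margin $\ell/4$.

Link $k^+$ to $k^-$ with entries $b_k-g_k$. Choose the intrinsic values so that
$$D_{k^-}=b_k,\qquad D_{k^+}=b_k+\beta_ku,$$
where $\beta_k=1$ for variables, $\beta_k=1-s$ for the output, and $\beta_k=0$ otherwise. These intrinsic values are nonnegative, because $3/4\ge3u+1/2$ and $\ell/4\ge\max\{4,2s+1\}u$.

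Call a pair *intact* while neither member has bought. The values of an intact pair lie in $[b_k-g_k,\ b_k+u]$. These intervals are disjoint, decrease along the sequence, and lie above $K$. Thus, while a pair is intact, no later pair and no type of $Y$ has bought.

A pair *fires* if $k^+$ buys while $k^-$ remains unsold. The value of $k^-$ then falls to at most $g_k+u$.

**Claim 1.** In any ordinary run, call a variable true if its pair fires. If $R_0$ fires, this assignment satisfies the formula. Conversely, if the formula is satisfiable, some sequence of prices above $K$ fires $R_0$.

Let $[i]$ be 1 if type $i$ has already bought and 0 otherwise. For an intact pair, the value of $k^+$ minus that of $k^-$ is $u$ times
$$\begin{aligned}
&\textstyle\sum_{x\in c}([x^+]-[x^-])+\sum_{\neg x\in c}[x^-] &&\text{for a clause }c,\\
&\textstyle 1-s+\sum_c([c^+]-[c^-]) &&\text{for }R_h,\\
&[R_{j+1}^+]-[R_{j+1}^-] &&\text{for }R_j,\ j<h.
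\end{aligned}$$
A pair can fire only when this difference is positive. So if $R_0$ fires, then all relays, the output and all clauses have fired.

When a clause fires, one of its terms is positive. A positive term $[x^+]-[x^-]$ means that $x$ is true. A positive term $[x^-]$ means that $x$ is false. Indeed, had $x$ fired, any price low enough for $x^-$ would also have sold to both members of the clause pair.

For the converse, go through the variables in order, posting $b_x+u$ for a true variable and $b_x$ for a false one. Then, for each remaining pair in order, post the current value of $k^+$. The unsold members of fired variable and clause pairs have value at most $\ell/4+u$, so they stay unsold until the output has fired. Each relay is processed directly after its predecessor. The displayed differences are therefore positive when needed. This proves the claim.

Over the verifier, both $\sum m_iD_i$ and $\sum m_iD_i^2$ are at most
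$$2\mu\sum_{j\ge0}2^{-j}(K+j+2)^2+2\ell\,2^{-h}\mu\,(K+h+\ell^2+1)^2\le C_0\mu,$$
where $C_0$ depends only on $K$. Fix $\eta$, independently of the formula, so that $(C_0+1)\mu\le\mathrm{OPT}(X)$.

**Claim 2.** A run in which $R_0$ does not fire earns less than $\theta$.

If no price is at most $K$, then $Y$ pays nothing. Otherwise let $p$ be the first such price. Type $Z$ buys in that round or earlier. So $d$ affects only that round, and only types with $D_i<p\le D_i+d_i$, where $D_i$ is computed in $Y$. Since $d_i<1$, these types share the same integer $D_i$ and lie in one copy of $X$.

By (2.1), that copy pays at most $2\,\mathrm{OPT}(X)+\mu$. Every other copy pays at most $\mathrm{OPT}(X)$, and the verifier pays at most $C_0\mu$. The total is at most $(L+2)\,\mathrm{OPT}(X)$, which proves the claim.

If the formula is unsatisfiable, the two claims give $\mathrm{OPT}<\theta$. If it is satisfiable, fire $R_0$ and then post the prices (3.1). Type $Z$ now has value below 1 and never buys. The revenue is therefore at least $L\cdot\mathrm{OPT}^+(X)>\rho\theta$.

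Finally, all entries have a common denominator independent of the formula. Scaling the entries by a constant and the masses by a polynomial in $\ell$ makes Lemma 2.3 applicable. The resulting network has polynomial size. Its mean squared degree is bounded, because $\sum m_iD_i^2$ is bounded and $Y$ has fixed mass. ∎

### 3.2 A $(\rho^*+\epsilon)$-approximation for moment-bounded networks

The key lemma says that deleting a small part of a market costs a factor of at most about $\rho^*$.

**Lemma 3.2.** For every $\epsilon>0$ there is $C=C(\epsilon)$ with the following property. Let $H^+$ have all initial values at most $K$, and let $H$ be obtained from it by deleting types of total mass $\mu$. Then
$$\mathrm{OPT}^+(H^+)\le(\rho^*+\epsilon)\,\mathrm{OPT}(H)+CK\mu.$$

*Proof.* We prove the bound with $5\epsilon$ in place of $\epsilon$, for rational $\epsilon<1$. Fix a market $X$ with integer entries, largest initial value $\Delta$, and $\mathrm{OPT}^+(X)\ge(\rho^*-\epsilon)\,\mathrm{OPT}(X)>0$. Multiply its entries by $K/\epsilon$, and scale its masses so that $\mathrm{OPT}(X)=\mathrm{OPT}(H)$. If $\mathrm{OPT}(H)=0$, omit $X$.

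Put $K'=2K\Delta/\epsilon$. In $H^+$, give each type $i\notin H$ a twin of the same mass. The twin has intrinsic value $D_i$ and is linked to $i$ with entries $K'-D_i$. Both now have initial value $K'$. Let $M$ be the disjoint union of this market and $X$.

A selective seller can post $K'$ and sell only to the twins. She can then perform a complete run on $X$, all of whose prices exceed $K$, followed by an optimal selective run on $H^+$. Hence
$$\mathrm{OPT}^+(M)\ge(\rho^*-\epsilon)\,\mathrm{OPT}(H)+\mathrm{OPT}^+(H^+).$$

In an ordinary run, let $p$ be the first price that is at most $K'$. All deleted types and their twins buy at $p$, paying at most $2K'\mu$. There are two cases.

- If $p>K$, no type of $H$ buys in this round, and $H$ evolves on its own afterwards. So $X$ and $H$ together pay at most $2\,\mathrm{OPT}(H)$.
- If $p\le K$, all types of $X$ with positive value buy at once. They pay at most $\epsilon W(X)\le2\epsilon\,\mathrm{OPT}(H)$. The types of $H$ pay at most $W(H)+K\mu\le2\,\mathrm{OPT}(H)+K\mu$.

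Thus $\mathrm{OPT}(M)\le(2+2\epsilon)\,\mathrm{OPT}(H)+3K'\mu$. Using $\mathrm{OPT}^+(M)\le\rho^*\mathrm{OPT}(M)$ and $\rho^*\le2$, we obtain
$$\mathrm{OPT}^+(H^+)\le(\rho^*+5\epsilon)\,\mathrm{OPT}(H)+6K'\mu.\qquad∎$$

We next apply this lemma within one range of values. Given a market $M$ and $0<c'<c$, call a type *high* if $D_i\ge c$, *low* if $D_i<c'$, and *middle* otherwise. Let $U$ be the set of middle types and $W_U=\sum_{i\in U}m_iD_i$. Let $w_U$ be the weight of links between middle and high types, and let $m(x)$ be the mass of types with $D_i\ge x$.

A *window market* consists of all middle types and some high types, with their entries toward low types added to their intrinsic values. We require all its initial values to be below $c$.

**Lemma 3.3.** Let $H$ be a window market, and let $0\le d_i\le\delta D_i$ with $\delta\le1$. An optimal selective run on $M+d$ collects from $U$ at most
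$$(\rho^*+\epsilon)\,\mathrm{OPT}(H)+2c'm(c')+5C(\epsilon)\Big(\delta\frac c{c'}W_U+2c\,m(c)+w_U\Big).$$

*Proof.* Call a round *relevant* if its price lies in $(2c',2c]$. Before the relevant rounds, only high types buy. During them, no low type buys. After them, $U$ pays at most $2c'm(c')$. We extend $H$ to a market $H^+$ in which the relevant rounds can be replayed. Three kinds of types are added.

1. Unless $d$ vanishes on $U$, add a type $Z$ with no intrinsic value, with $a_{iZ}=d_i$ for $i\in U$, and with mass $\sum_Um_id_i/c'$. Its initial value is $c'$.
2. Add a *proxy* for each high type $j$ of $M$ that is unsold when the relevant rounds begin. Put $g=\sum_{i\in U}a_{ji}$ and $\lambda=c/\max\{c,g\}$. The proxy has mass $m_j/\lambda$. Its entry toward $i\in U$ is $\lambda a_{ji}$, and the reverse entry is $a_{ij}$. Let $g_t$ be the part of $g$ due to types unsold at the start of round $t$. If $j$ buys in a relevant round $t$ at price $p_t$, the proxy has intrinsic value $\max\{0,p_t-\lambda g_t\}$. Otherwise it has none.
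3. For each high type in $H$, add a partner of equal mass and no intrinsic value, linked to it with entries $4c$.

The high types of $H$ and their partners have values in $[4c,5c]$. All other values are at most $3c$. Posting $4c$ therefore removes exactly those high types and partners. Each middle type then has the value it has in $M+d$ when the relevant rounds begin.

Now replay the relevant rounds, letting each proxy act as its original does. Type $Z$ never buys, and the middle types have the correct values throughout. It remains to check the proxies.

If $j$ buys in round $t$, its proxy has value at least $p_t$ in that round. Suppose $j$ declines in round $s$, with value $y_s\le p_s$. If the proxy has no intrinsic value, its value is $\lambda g_s\le y_s$. Otherwise its value is
$$p_t+\lambda(g_s-g_t)\le y_t+(y_s-y_t)=y_s.$$
In both cases the proxy may decline too.

The added mass $\mu$ satisfies $c\mu\le\delta(c/c')W_U+2c\,m(c)+w_U$. Apply Lemma 3.2 with $K=5c$. ∎

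> **Algorithm 1** (with an integer parameter $K$). Simulate every decreasing sequence of prices from $\{1,\dots,K\}$, and output the best one.

**Theorem 3.4.** For every moment-bounded class and every $\epsilon>0$, there is $K$ such that Algorithm 1 is a $(\rho^*+\epsilon)$-approximation on the class. It runs in time $O(2^KK(n+|E|))$.

*Proof.* Let $H$ be the subnetwork of consumers with $0<D_v<K$. Posting $K$ and then an optimal sequence for $H$ is one of the sequences tried. So the algorithm earns at least $\mathrm{OPT}(H)$.

Put $S=\sum_{D_v\ge K}D_v$. Then $S\le bK^{-\alpha}W\le2bK^{-\alpha}\mathrm{OPT}(G)$. Apply Lemma 3.3 with $\delta=0$, $c=K$ and $c'\to0$. Both $c\,m(c)$ and $w_U$ are at most $S$, and the high consumers pay at most $S$. Hence
$$\mathrm{OPT}(G)\le\mathrm{OPT}^+(G)\le(\rho^*+\epsilon)\,\mathrm{OPT}(H)+(1+15C(\epsilon))S.$$
For large $K$, the last term is at most $\epsilon\,\mathrm{OPT}(G)$. Rescaling $\epsilon$ finishes the proof. ∎

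The networks of Theorem 3.1 are moment-bounded. So, unless $\mathrm P=\mathrm{NP}$, $\rho^*$ is the infimum of the ratios achievable in polynomial time on every moment-bounded class.

### 3.3 Estimating the revenue of balanced networks

In a weighted or dense network, constantly many prices need not represent all relevant sequences. We therefore perturb the values, and first bound the effect of doing so.

**Lemma 3.5.** For every $\epsilon>0$ there is $C'$ with the following property. For every $\kappa\ge1$ there is $\delta\in(0,1]$ such that every market $M$ and every $d$ with $0\le d_i\le\delta D_i$ satisfy
$$\mathrm{OPT}^+(M+d)\le(\rho^*+\epsilon)\,\mathrm{OPT}(M)+C'\Lambda_\kappa(M).$$

*Proof.* Discard types with $D_i=0$, and let $L$ be a large integer. We have $\sum_{k\in\mathbb Z}2^km(2^k)\le2W$. So for some residue class of $k$ modulo $L$, the *cuts* $c=2^k$ satisfy $\sum_cc\,m(c)\le2W/L$. Write $c'=2^{-L}c$.

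We build an ordinary run in stages, one for each cut. We start above all initial values and stop once $c'\le\min_iD_i$. When stage $c$ begins, all earlier prices are at least $c$ and all unsold types have value below $c$. The unsold types with $D_i\ge c'$ therefore define a window market $H_c$.

Post those prices of an optimal sequence for $H_c$ that are at least $c'$, and then post $c'$. The omitted prices would have earned at most $c'm(c')$. Consequently
$$\sum_c\mathrm{OPT}(H_c)\le\mathrm{OPT}(M)+2W/L.$$

In each window, high types with $D_j\le\kappa c$ contribute at most $\kappa c\,m(c)$ to $w_U$. Every other link in $w_U$ is counted in $\Lambda_\kappa$, and it occurs only in the window of its lower end. Sum Lemma 3.3 over the windows, with $C=C(\epsilon/2)$:
$$\mathrm{OPT}^+(M+d)\le\Big(\rho^*+\frac\epsilon2\Big)\Big(\mathrm{OPT}(M)+\frac{2W}L\Big)+\frac{4W}L+5C\Big(2^L\delta W+\frac{2(2+\kappa)W}L+\Lambda_\kappa\Big).$$
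Take $C'=5C$. Choose $L$ large and then $\delta$ small, and use $W\le2\,\mathrm{OPT}(M)$. ∎

Once such perturbations are allowed, polynomially many price sets suffice. We identify a price set with its decreasing sequence.

**Lemma 3.6.** Fix $\delta\in(0,1]$. Given $n$ and $N\ge1$, one can list in time $(nN)^{O(1)}$ a family $\mathcal P$ of price sets with the following property. Let $G$ have $n$ consumers and initial values at most $N$, and let $\mathbf p$ be a sequence of prices that are at least 1. Then there are $P\in\mathcal P$ and $0\le d_v\le\delta D_v$ such that $P$ earns at least as much on $G+d$ as $\mathbf p$ earns on $G$.

*Proof.* Put $\gamma=\delta/2$, $J=\lceil3/\gamma^2\rceil$ and $u=1/(Jn)$. The *coarse points* $2^k(1+j/J)$, for $k\ge0$ and $0\le j<J$, divide $[1,\infty)$ into closed cells. The interval $[1,2N]$ is covered by $O(J\log 2N)$ cells. For each subset of these cells, put into $\mathcal P$ the set of multiples of $u$ in their union.

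Assume each price of $\mathbf p$ has a buyer, so that $p_1>\dots>p_\tau$ and $\tau\le n$. Set $p_0=\infty$, and call $t$ a *jump* if $p_{t-1}>(1+\gamma)p_t$. To define $q_t$, round $(1+\gamma)p_t$ up to a multiple of $u$ and add $(\tau-t)u$. If $t$ is a jump, round the result up to a coarse point. Then $e_t=q_t-p_t$ satisfies
$$\gamma p_t+(\tau-t)u\le e_t\le(\gamma+3/J)p_t\le\gamma(1+\gamma)p_t.$$

The sequence $e_t$ is nonincreasing. At a jump $t>1$, we have $e_t<\gamma p_{t-1}\le e_{t-1}$. At any other $t>1$, we have $e_t<\gamma p_t+(\tau-t+1)u\le e_{t-1}$. In particular, $q_t$ is decreasing.

For each $t$, select the cell $[a,b]$ with $a<q_t\le b$, and let $P$ be the resulting price set. The lower end of this cell is at least $q_t/(1+1/J)\ge p_t$. We claim that
$$\text{no }q\in P\text{ satisfies }q_t<q<p_{t-1}. \tag{3.2}$$
If $t$ is not a jump, then $q_t\ge p_{t-1}$. If it is a jump, the cells for rounds $s\ge t$ lie at or below the coarse point $q_t$, and those for $s<t$ lie at or above $p_{t-1}$.

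If $v$ buys in round $t$ with value $y\in[p_t,p_{t-1})$, put $d_v=\max\{0,q_t-y\}$. Then $d_v\le e_t\le\delta D_v$. For non-buyers put $d_v=0$.

Suppose the first $t-1$ sets of buyers have been reproduced on $G+d$. A buyer of round $t$ now has value $\max\{q_t,y\}$, so by (3.2) the first price of $P$ she accepts is $q_t$. Every other unsold consumer has value below $p_t+e_t=q_t$. By induction, all purchases are reproduced at higher prices. ∎

For $P=\{q_1>\dots>q_k\}$, put $q_{k+1}=0$ and let round $k+1$ mean "never". In the following program, $x_{vt}$ is the fraction of consumer $v$ that buys in round $t$. The variable $z_{vt,us}$ is the fraction of link $uv$ whose ends buy in rounds $t$ and $s$. Write
$$Y_{vt}(r)=\nu_vx_{vt}+d_{vt}+\sum_{u:\,uv\in E}w_{uv}\sum_{s\ge r}z_{vt,us}.$$
Let $\mathrm{LP}(P)$ be the maximum of $\sum_{v,t}q_tx_{vt}$ over nonnegative $x,z,d$ satisfying
$$\sum_tx_{vt}=1,\qquad z_{vt,us}=z_{us,vt},\qquad\sum_sz_{vt,us}=x_{vt},\qquad d_{vt}\le\delta D_vx_{vt},$$
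$$Y_{vt}(t)\ge q_tx_{vt},\qquad Y_{vt}(r)\le q_rx_{vt}\quad(r<t).$$

**Theorem 3.7.** For every $\epsilon>0$ there is $C'$ such that, for every fixed $\kappa$, one can compute in polynomial time, for any network $G$, a number $A$ with
$$\mathrm{OPT}(G)\le A\le(\rho^*+\epsilon)\,\mathrm{OPT}(G)+C'\Lambda_\kappa(G).$$
In particular, on every balanced class the optimal revenue can be estimated in polynomial time within any fixed ratio above $\rho^*$.

*Proof.* Assume $W>0$ and scale the values so that $W=n/\epsilon$. Take $\delta$ from Lemma 3.5, and take $\mathcal P$ from Lemma 3.6 with $N=\lceil n/\epsilon\rceil$. Output $A=n+\max_{P\in\mathcal P}\mathrm{LP}(P)$.

Prices below 1 earn at most $n$. The run of $P$ on $G+d$ gives a feasible solution whose objective is its revenue. So Lemma 3.6 gives $A\ge\mathrm{OPT}(G)$.

Conversely, a rational optimal solution defines a market $\hat G$. Its types are the pairs $(v,t)$ with $x_{vt}>0$. Type $(v,t)$ has mass $x_{vt}$, intrinsic value $\nu_v$, and entry $w_{uv}z_{vt,us}/x_{vt}$ toward $(u,s)$.

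The entries from $(v,t)$ toward the types of $u$ sum to $w_{uv}$. In an ordinary run, all types of $v$ therefore act as $v$ does. Hence $\mathrm{OPT}(\hat G)=\mathrm{OPT}(G)$. Initial values and total link weights are preserved, so $\Lambda_\kappa(\hat G)=\Lambda_\kappa(G)$.

Raise the intrinsic value of $(v,t)$ by $d_{vt}/x_{vt}$. The last two constraints say that selling to $(v,t)$ in round $t$ is then a selective run. Lemma 3.5 gives
$$\mathrm{LP}(P)\le(\rho^*+\epsilon)\,\mathrm{OPT}(G)+C'\Lambda_\kappa(G).$$
Since $n=\epsilon W\le2\epsilon\,\mathrm{OPT}(G)$, the first statement follows after rescaling $\epsilon$. The second follows because $C'$ does not depend on $\kappa$. ∎

## 4 Approximation by menus and single pricing

### 4.1 Menus that do not depend on the network

A *menu* is a list of price sequences. It has ratio $\rho$ on a set of networks if, on each of them, some listed sequence earns at least $\mathrm{OPT}/\rho$.

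**Theorem 4.1.**

(i) Fix a balanced class and $\epsilon>0$. For all $n$ and $N$, some menu of size $(nN)^{O(1)}$ has ratio $\rho^*+\epsilon$ on the members with $n$ consumers, integer data and initial values at most $N$.

(ii) For every $1\le\rho<\rho^*$ there is a moment-bounded class of unweighted networks on which ratio $\rho$ requires menus of size $2^{n^{\Omega(1)}}$, for infinitely many $n$.

*Proof.* (i) Take $C'$ from Lemma 3.5, and choose $\kappa$ so that $C'\Lambda_\kappa\le\epsilon W/2$ on the class. Take the corresponding $\delta$ and $\mathcal P$. For $P\in\mathcal P$, let $\mathcal G_P$ contain those networks in question for which $P$ earns at least $\mathrm{OPT}(G)>0$ on some $G+d$ with $0\le d_v\le\delta D_v$. By Lemma 3.6, these sets cover all the networks with positive optimum.

Let $\lambda$ be a rational probability distribution on $\mathcal G_P$. Form the disjoint union $M$ of its support, giving each consumer of $G$ mass $\lambda_G/\mathrm{OPT}(G)$. The single sequence $P$ earns at least 1 on the corresponding market $M+d$. Since $W$ and $\Lambda_\kappa$ are additive, Lemma 3.5 gives $\mathrm{OPT}(M)\ge1/(\rho^*+2\epsilon)$. This revenue is attained by a subset of $\{1,\dots,N\}$.

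By the minimax theorem, some distribution on these subsets earns an expected fraction at least $1/(\rho^*+2\epsilon)$ of the optimum on every $G\in\mathcal G_P$. There are at most $(N+1)^{n^2}$ such networks. By Hoeffding's inequality and a union bound, some list of $O(\epsilon^{-2}n^2\log(N+1))$ samples preserves all these expectations within $\epsilon$. Combine the lists over $P\in\mathcal P$ and rescale $\epsilon$.

(ii) Apply the reduction of Theorem 3.1 to the $2^r$ formulas that prescribe an assignment by $r$ unit clauses. The levels, masses and scaling factors can be taken to depend only on $r$, and $n=r^{O(1)}$. Whether a variable pair fires depends only on the price sequence. By Claims 1 and 2, each sequence earns at least $\theta$ on at most one of these networks. All of them have optimum above $\rho\theta$, so the menu needs $2^r$ sequences. ∎

### 4.2 When single pricing is optimal

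The verifier also shows that a constant threshold needs both symmetric influence and zero production cost.

**Theorem 4.2.** Suppose that the weights may be asymmetric. Alternatively, suppose that they are symmetric and the seller maximizes profit under a unit production cost given in the input. In either model, the best single price is a $(1+\ln n)$-approximation, and approximation within $(1-\epsilon)\ln n$ is NP-hard for every fixed $\epsilon\in(0,1)$.

*Proof.* The upper bound is the argument of [3]. Let $y_1\ge\dots\ge y_n$ be the positive parts of the initial values net of cost. Then $\mathrm{OPT}\le\sum_iy_i\le(1+\ln n)\max_iiy_i$.

For asymmetric weights, use the verifier with unit masses and no relays, so that $Z$ belongs to the output pair. Let $Y$ consist of $N=\ell^a$ consumers without intrinsic values or mutual links, where $a\ge3$ is a fixed integer. Consumer $i$ receives influence $d_i=\ell\lfloor N/\max\{i,\ell^2\}\rfloor$ from $Z$ and exerts none. Take $K=1+\max_id_i$.

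If the output fires, $Z$ has value below $\ell\le\min_id_i$. The seller can then collect $\sum_id_i\ge\ell N(\ln(N/\ell^2)-1)$. Otherwise $Y$ pays in only one round, and pays at most $\ell N$. The verifier pays $O(N+\ell^3)=o(\ell N)$. The gap is $(1-2/a-o(1))\ln n$.

For a production cost, make these links symmetric and set the cost to $\gamma=\sum_id_i$. Add $\gamma$ to every intrinsic value except that of $Z$. Values net of cost are as before, except that purchases in $Y$ now lower the value of $Z$. This affects neither bound. ∎

## 5 Upper and lower bounds for $\rho^*$

**Theorem 5.1.** $1+\ln2\le\rho^*<1.87$.

*Proof.* **Lower bound.** We use an equal-revenue distribution. Put $x_j=k/(k+j)$ for $j=1,\dots,k$, and $a=\frac1k\sum_jx_j$. Then $a\to\ln2$ as $k\to\infty$.

Build layers $0,\dots,L$. In layer $i$, measure values in units of $\sigma^i$ and masses in units of $\sigma^{-i}$, where $\sigma>0$ is small. A layer has a type $A$ of mass $a$, a hub of mass $1-a$, and types $B_1,\dots,B_k$ of mass $1/k$ each. Type $B_j$ has entry $x_j$ toward $A$ and entry $1-x_j$ toward the previous layer's hub. There are no other links and no intrinsic values. Layer 0 has only its hub, and layer $L$ has no hub. Every type has initial value 1 in its own units.

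A selective seller posts $\sigma,\sigma^2,\dots,\sigma^L$. At price $\sigma^i$, she refuses the hub of layer $i$ and sells to the rest of that layer. She earns at least $L(1+a)$.

In an ordinary run, type $A$ and the hub of layer $i$ buy at the first price that is at most $\sigma^i$. After that round, its types $B_j$ have bought or have value zero. So each layer pays in at most one round.

If a layer is alone in its round, the previous hub has already bought. The layer then pays at most $\max\{1,\max_jx_j(1+j/k)\}=1$. If several layers share a round, the last pays at most 2 and the others at most $2\sigma$ each. Thus $\mathrm{OPT}\le(L+1)(1+2\sigma)$. Let $k,L\to\infty$ and $\sigma\to0$.

**Upper bound.** By Lemma 2.3, it suffices to consider networks with all $D_v>0$. For $T>0$, put
$$\Phi=\sum_{uv\in E}w_{uv}\min\{T,|\ln(D_u/D_v)|\}.$$
Let $o_v$ be the payment of $v$ in an optimal selective run. Charge each link to the end that buys later, treating non-buyers as last. If the ends buy together, charge the one with larger initial value.

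A buyer $v$ has weight at most $D_v-o_v$ toward earlier buyers. Her simultaneous neighbors have initial value at least $o_v$. Her charge is therefore at most
$$T(D_v-o_v)+o_v\ln(D_v/o_v)\le(1+T)(D_v-o_v).$$
A non-buyer is charged at most $TD_v$. Hence
$$\Phi\le(1+T)(W-\mathrm{OPT}^+). \tag{5.1}$$

Now use geometric prices with ratio $e^{-s}$ and a uniformly random logarithmic shift. The last price above $D_v$ is $D_ve^x$, with $x$ uniform on $(0,s]$. After it, $v$ is unsold and has value at least
$$F_v(x)=D_v-\sum_{u:\,D_u\ge D_ve^x}w_{uv}.$$
The next price is $D_ve^{x-s}$, so
$$s\cdot\mathrm{OPT}\ge\sum_v\int_0^sD_ve^{x-s}\,\mathbf 1[D_ve^{x-s}\le F_v(x)]\,dx.$$
Integrate over $s\in(0,T]$ and exchange the order of integration:
$$\frac{T^2}2\mathrm{OPT}\ge\sum_v\int_0^T\big(F_v(x)-D_ve^{x-T}\big)\,dx=(T-1+e^{-T})W-\Phi.$$
Together with (5.1) and $W\le2\,\mathrm{OPT}$, this gives
$$\frac{\mathrm{OPT}^+}{\mathrm{OPT}}\le\frac{4-2e^{-T}+T^2/2}{1+T}.$$
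At $T=4/3$ the right side is less than $1.87$. ∎

## 6 Conclusion

On moment-bounded networks, the worst-case loss from efficient computation equals the worst-case gain from breaking ties, unless $\mathrm P=\mathrm{NP}$. On balanced networks, the same constant is the threshold for estimating the revenue and, for polynomially bounded integer data, for polynomial-size menus.

Three questions remain open. The first is the numerical value of $\rho^*$, which is now a purely extremal question about finite graphs. The second is whether the menus of Theorem 4.1 can be constructed efficiently. The third is whether the term $\Lambda_\kappa$ in Theorem 3.7 can be removed, which would give the estimation threshold for all networks.
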